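# A zero–one law for all-or-nothing estimation under regular noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sharp-threshold theorem for Bayesian estimation from conditionally independent observations. The prior is arbitrary. The noise must be *regular*, a condition that limits the evidence carried by one observation. It covers Gaussian additive models, channels with bounded likelihood ratios, and Lipschitz regression with Gaussian design and noise. For a bounded regularity constant, almost every true feature of the signal has a sharp recovery threshold if and only if few false features keep a non-vanishing mean posterior probability. Sparsity and permutation symmetry exclude such false features. When the symmetry is also transitive on the true features, the *all-or-nothing* (AoN) phenomenon follows without any moment computation. This holds for the minimum mean-square error (MMSE) of the support and for the error probability of its maximum-likelihood estimator (MLE), with a window of optimal order. The main tool is a dimension-free theorem on composite tests: at a vanishing level, a constant power can be raised to almost one with an arbitrarily small fraction of additional data.

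## I. Introduction

In many sparse estimation problems the optimal error does not decrease gradually with the signal-to-noise ratio (snr). It stays at its trivial value up to a critical point and then drops to zero. This AoN phenomenon is known for sparse regression [3], [4], sparse matrix- and tensor-PCA [5], [2], generalized linear models [6], group testing [7] and planted subgraphs [8], [9]. These proofs first identify the critical point and then establish matching bounds on its two sides. They therefore apply where the threshold can be computed, and they do not explain why the transition is sharp so often.

Corinzia, Penna, Szpankowski and Buhmann [1] formulated the AoN for a general loss, so that the MMSE and the error probability of the MLE become two cases of one question. They proved a weak transition for the MLE in very sparse tensor-PCA. They closed by asking for a general theory, including vectorial and tractable estimators. The absence of a general theory is also stressed in [8].

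We give such a theory for regular noise. It separates the existence of a sharp transition from its location, as the theorems of Russo [11] and Friedgut and Kalai [12] do for monotone properties of random graphs.

### A. Contribution

All results concern $B$-regular models (Definition 2). No constant depends on the dimension, the prior or the number of observations.

- **Sharpening of tests.** Theorem 1 turns any test of small level and moderate power into a test of smaller level and power close to one, using slightly more data. The hypotheses are arbitrary.
- **A zero–one law.** For bounded $B$, Theorem 2 gives a necessary and sufficient condition for the true features of a signal to have sharp thresholds. It assumes no symmetry.
- **Symmetry implies AoN.** Theorem 3 proves the AoN for transitive models in which each false feature has at least $1/\rho$ times as many symmetric copies as there are true features, provided $B=o(\log(1/\rho))$. The window has relative width $O(\sqrt{B/\log(1/\rho)})$. Both the width and the condition on $B$ are optimal in order (Proposition 1).
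- **Sparse problems.** Theorem 4 applies this to the vectorial MMSE and to the MLE. In Bernoulli sparse tensor-PCA with $k$ of $p$ coordinates active, the MLE has a strict transition, at its own critical point, for every $k<p/2$. Theorem 5 locates the MMSE transition for every permutation-invariant i.i.d. model whose only unknown is the support, when $B^2=o(\log(p/k))$. Theorem 6 is an algorithmic version of Theorem 3 for Gaussian additive noise.

### B. Related work

The most general AoN criteria known to us are the following.

- An overlap condition for Gaussian additive models [2].
- A criterion for noiseless discrete channels [7].
- Characterizations for several classes of planted subgraphs [8].
- Results for uniformly sparse weighted graphs [9].

The last work assumes that the Rényi divergence between the two weight distributions is stable in its order. Our regularity condition is of a similar kind, but is imposed on mixtures. General information-density bounds for support recovery are given in [10].

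Theorems 2 and 3 require no knowledge of the threshold and allow nuisance parameters. They do not cover noiseless models, so they do not contain [7] or [8].

In coding theory, Tillich and Zémor [13] proved sharp thresholds for the block error of linear codes from the geometry of decoding regions. Kudekar et al. [14] combined symmetry, a sharp threshold and an area theorem, and our Theorem 5 follows this scheme. For symmetry and hypercontractivity on other binary channels, see [15].

Upgrading a test is the idea behind the blowing-up lemma [16] and its replacement by reverse hypercontractivity, due to Liu, van Handel and Verdú [17]. For discrete channels these methods lose a term of order at least $\sqrt N$ in the exponent of the level, where $N$ is the number of observations. This loss can far exceed the exponent $\log(p/k)$ available in a sparse problem. Strong converses for composite hypotheses, such as [18], keep the hypotheses fixed as $N\to\infty$.

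In Gaussian additive noise, Theorem 1 follows quickly from the inequalities of Nelson and Borell [22], [23]. For other noise the corresponding smoothing depends on the unknown signal, and our main technical step is to avoid it. We differentiate along a moving exponent, as Gross [19] does, but at a least favourable prior. We then recover a statistic from first-order conditions, as in the theory of e-variables [20].

Theorem 6 is related in spirit to the boosting reductions in [24], [25].

## II. Setting

The signal $\mathbf X$ has an arbitrary prior on a set $\mathcal X$, and $\mathbb E_x$ denotes expectation given $\mathbf X=x$. All maps are assumed measurable. A *test* is a function of the data with values in $[0,1]$.

For mutually absolutely continuous laws $P,Q$, with $\ell=\log(dP/dQ)$, put
$$H_t(P\|Q)=\mathbb E_P\frac{e^{t\ell}-1}{t},\qquad H_0(P\|Q)=D(P\|Q).$$
This quantity is non-decreasing in $t$ and vanishes at $t=-1$.

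**Definition 1.** Let $\mathbf Y=(Y_1,\dots,Y_N)$ have independent coordinates $Y_j\sim Q_{j,x}$ given $\mathbf X=x$, and let $B\ge1$. The observation $\mathbf Y$ is *$B$-regular* if, for each $j$, the laws $Q_{j,x}$ are mutually absolutely continuous and any two finite mixtures $P,Q$ of them satisfy
$$H_{1/B}(P\|Q)\le 2D(P\|Q)<\infty. \tag{1}$$
Its *thinning* is $\mathbf Y^u=(A,(Y_j)_{j\in A})$, where $A$ contains each index independently with probability $u$.

A *model* is a family of observations $\mathbf Y_\lambda$ in which $\mathbf Y_\lambda$ can be generated from $\mathbf Y_{\lambda'}$ whenever $\lambda\le\lambda'$. Here and below, generating procedures may be randomized but have no access to $x$. Two observations are *equivalent* if each can be generated from the other.

**Definition 2.** A model is *$B$-regular* if, for every $\lambda'$ and $\epsilon\in(0,1)$, there is a $B$-regular observation $\mathbf Y$ equivalent to $\mathbf Y_{\lambda'}$ with the following property. Each $\mathbf Y_\lambda$ with $\lambda\le(1-\epsilon)\lambda'$ can be generated from $\mathbf Y^{1-\epsilon}$ by a procedure that may declare failure. The failure probability must be at most $2/3$ and the same for all $x$.

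**Lemma 1.** *The following models are regular.*

1. *$\lambda\in\mathbb N$ i.i.d. samples from a family satisfying (1). Condition (1) holds:*
   - *with $B=b+2$, if $dQ_x/dQ_{x'}\le e^b$ for all $x,x'$;*
   - *with $B=32(1+\kappa^2)$, for samples $(\mathbf G,f_x(\mathbf G)+Z)$ with $(\mathbf G,Z)$ standard Gaussian, if every difference $f_x-f_{x'}$ is $\kappa$-Lipschitz and has second moment at most $\kappa^2$.*
2. *The Gaussian additive model $\mathbf Y_\lambda=\sqrt\lambda\,\mathbf m(\mathbf X)+\mathbf Z$, with $\|\mathbf m\|\le1$ and $\mathbf Z$ standard Gaussian in any dimension. Here $B=288$.*
3. *Independent Bernoulli variables with means $\lambda\theta_j(\mathbf X)\le1/2$, where $\theta_j(x)\le e^b\theta_j(x')$ for all $j,x,x'$, and $b\ge1$. Here $B=b+2$.*

The proof is in Appendix C.

The object to be estimated is a subset $S(\mathbf X)$ of a finite set $V$ of *features*, with $k=\mathbb E|S(\mathbf X)|>0$. Examples are the support of a vector and the edge set of a planted graph. Define
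$$\pi_v^\lambda=\mathbb P[v\in S(\mathbf X)\mid \mathbf Y_\lambda],\qquad a_v^\lambda(x)=\mathbb E_x\pi^\lambda_v .$$
The average over true features is
$$\langle f\rangle=\frac1k\,\mathbb E\sum_{v\in S(\mathbf X)}f_v(\mathbf X).$$
The overlap $q(\lambda)=\langle a^\lambda\rangle=k^{-1}\mathbb E\|\pi^\lambda\|^2$ is non-decreasing, and
$$\mathrm{MMSE}(\lambda):=\frac1k\,\mathbb E\|\mathbf 1_{S(\mathbf X)}-\pi^\lambda\|^2=1-q(\lambda).$$

For a sequence of problems indexed by $n$ we evaluate these quantities at $\lambda=\beta\lambda_n$, for those $\beta$ at which the model is defined. When $\lambda$ counts samples, we assume $\lambda_n\to\infty$ and round down.

**Definition 3.** The *AoN* holds at $\lambda_n$ if $\mathrm{MMSE}(\beta\lambda_n)$ tends to $1$ for $\beta<1$ and to $0$ for $\beta>1$.

The *featurewise AoN* holds on a compact interval $I\subset(0,\infty)$ if there are thresholds $\beta^*=\beta^*_n(x,v)$ such that
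$$\int_I\Big\langle\big|a^{\beta\lambda_n}-\mathbb 1\{\beta>\beta^*\}\big|\Big\rangle\,d\beta\to0 .$$

In the featurewise AoN, the posterior probability of a typical true feature jumps from $0$ to $1$ at a point that does not depend on the noise. The overlap curve is then asymptotically the distribution function of these points.

**Definition 4.** A feature $v\notin S(x)$ is a *$\rho$-decoy* for $x$ if $a_v^\lambda(x)>\rho$. We denote by $\Delta(\lambda,\rho)$ the expected number of $\rho$-decoys for $\mathbf X$, divided by $k$.

The posterior may give large weight to false features that change with the noise. A decoy is a *fixed* false feature that keeps its weight after averaging over the noise.

Throughout, for $\epsilon,\rho\in(0,1)$, we write
$$\eta=\rho^{\,\epsilon^2/(400B)} .$$

## III. General all-or-nothing phenomenon

**Theorem 1.** *In a $B$-regular model, let $\epsilon,\rho\in(0,1)$ and $\lambda\le(1-\epsilon)\lambda'$. For every test $\phi$ of $\mathbf Y_\lambda$ there is a test $\chi$ of $\mathbf Y_{\lambda'}$ such that, for all $x\in\mathcal X$,*
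$$\mathbb E_x\phi\le\rho\ \Longrightarrow\ \mathbb E_x\chi\le\eta\,\mathbb E_x\phi,\qquad\qquad \mathbb E_x\phi\ge\eta\ \Longrightarrow\ \mathbb E_x\chi\ge1-3\eta .$$

Thus, for any two composite hypotheses and any level $\rho$ with $B=o(\log(1/\rho))$, the maximin power passes from near $0$ to near $1$ within a factor $1+o(1)$ in $\lambda$.

*Proof.* Let $\mathbf Y$ be as in Definition 2. It is enough to construct a test of $\mathbf Y$.

The tests form a weak-\* compact subset of $L^\infty$ of any one of the laws of $\mathbf Y$. Each $x$ imposes a weak-\* closed constraint. We may therefore assume that $\mathcal X$ is finite.

Put $a(x)=\mathbb E_x\phi$ and $\mathcal X_1=\{x:a(x)\ge\eta\}$. Generating $\mathbf Y_\lambda$, and returning $0$ upon failure, gives a test $\tilde\phi$ of $\mathbf Y^{1-\epsilon}$ with $\mathbb E_x\tilde\phi=c\,a(x)$ for a constant $c\ge1/3$. If $\mathcal X_1$ is empty, take $\chi=0$. Otherwise $a$ is positive everywhere, by mutual absolute continuity.

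For a measure $\nu$ on $\mathcal X$, let $Q^u_\nu$ be the corresponding mixture of the laws of $\mathbf Y^u$. Let $D_{1+t}=t^{-1}\log(1+tH_t)$ be the Rényi divergence, and set
$$u_0=1-\epsilon,\qquad u_1=1-\epsilon/2,\qquad \tau=\frac{\epsilon}{16B}.$$
The key lemma states that a little more data compensates for moving the Rényi order from above $1$ to below $1$.

**Lemma 2.** *For every probability $\mu$ on $\mathcal X$,*
$$\min_\nu D_{1+\tau}(Q^{u_0}_\nu\|Q^{u_0}_\mu)\le\min_\nu D_{1-\tau}(Q^{u_1}_\nu\|Q^{u_1}_\mu),$$
*where $\nu$ ranges over the probabilities on $\mathcal X_1$.*

A test of modest power bounds the left side from below. By duality, the right side then provides a statistic with a light lower tail.

**Lemma 3.** *There is a positive function $g$ of $\mathbf Y^{u_1}$ with $\mathbb E_xg\le a(x)$ for all $x\in\mathcal X$, and $\mathbb E_xg^{-\tau}\le3\eta^{-2}$ for all $x\in\mathcal X_1$.*

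Both lemmas are proved in Appendix A. We use the remaining data to improve the level. Let $w_A=u_1^{|A|}(1-u_1)^{N-|A|}$, let $g_A=g(A,(Y_j)_{j\in A})$, and define
$$\bar g(\mathbf Y)=\prod_{A\subset[N]}g_A^{\,w_A/u_1}.$$

Finner's inequality [21] concerns non-negative functions $f_A$ of the independent coordinates in $A$. It states that $\mathbb E\prod_Af_A^{c_A}\le\prod_A(\mathbb Ef_A)^{c_A}$ whenever $c_A\ge0$ and $\sum_{A\ni j}c_A\le1$ for all $j$. Here $\sum_{A\ni j}w_A=u_1$. Together with the arithmetic–geometric mean inequality, this gives
$$\mathbb E_x\bar g\le\Big(\sum_Aw_A\mathbb E_xg_A\Big)^{1/u_1}\le a(x)^{1+\epsilon/2}.$$
The mean inequality also gives $\mathbb E_x\bar g^{-\tau u_1}\le\mathbb E_xg^{-\tau}$.

Take $\chi=\mathbb 1\{\bar g\ge\rho^{\epsilon/4}\}$. If $a(x)\le\rho$, Markov's inequality gives $\mathbb E_x\chi\le\rho^{\epsilon/4}a(x)\le\eta a(x)$. If $x\in\mathcal X_1$, it gives
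$$1-\mathbb E_x\chi\le3\eta^{-2}\rho^{\tau u_1\epsilon/4}\le3\eta^{-2}\rho^{\epsilon^2/(128B)}\le3\eta.\qquad\blacksquare$$

We can now show that decoys are the only obstruction to sharp thresholds for the features.

**Theorem 2.** *Consider a $B$-regular model with any prior and any features. For $\epsilon,\rho\in(0,1)$ and $\lambda\le(1-\epsilon)\lambda'$,*
$$\big\langle\mathbb 1\{a^\lambda\ge\eta\}\,(1-a^{\lambda'})\big\rangle\le4\eta+\Delta(\lambda,\rho), \tag{2}$$
$$\Delta(\lambda,\rho)\le\rho^{-2}\big\langle a^\lambda(1-a^\lambda)\big\rangle. \tag{3}$$
*For a sequence of such models with bounded $B$, the featurewise AoN holds on $I$ if and only if*
$$\int_I\Delta(\beta\lambda_n,\rho)\,d\beta\to0\quad\text{for every fixed }\rho\in(0,1). \tag{4}$$

*Proof.* Write $S=S(\mathbf X)$, $\pi=\pi^\lambda$ and $\pi'=\pi^{\lambda'}$. Apply Theorem 1 to each $\phi=\pi_v$, and call the resulting test $\chi_v$. Since $\mathbb E\sum_v\pi_v=k$,
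$$\frac1k\,\mathbb E\sum_{v\notin S}\chi_v\le\eta+\Delta(\lambda,\rho).$$
Conditioning on $\mathbf Y_{\lambda'}$ shows that
$$\mathbb E[\mathbb 1_{v\in S}\,\chi_v(1-\pi'_v)]=\mathbb E[\chi_v\pi_v'(1-\pi'_v)]\le\mathbb E[\mathbb 1_{v\notin S}\,\chi_v].$$
Now use $1-\pi'_v\le(1-\chi_v)+\chi_v(1-\pi'_v)$. The first term has conditional mean at most $3\eta$ when $a_v^\lambda(x)\ge\eta$. This proves (2).

For (3), use Jensen's inequality twice:
$$k\rho^2\Delta\le\mathbb E\sum_{v\notin S}\pi_v^2=\mathbb E\sum_v\pi_v^2(1-\pi_v)=\mathbb E\sum_{v\in S}\pi_v(1-\pi_v)\le k\langle a^\lambda(1-a^\lambda)\rangle .$$
Since $a(1-a)\le\min(a,1-a)$, the featurewise AoN implies (4).

Conversely, (2) gives $\langle a^\lambda(1-a^{\lambda'})\rangle\le5\eta+\Delta(\lambda,\rho)$. For a pair $(x,v)$ write $a(\beta)=a_v^{\beta\lambda_n}(x)$ and
$$W=\iint_{\beta<\beta'}a(\beta)(1-a(\beta'))\,d\beta\,d\beta',$$
with both variables in $I$. We integrate the last bound over $\beta\le(1-2\epsilon)\beta'$, which leaves room for rounding. Under (4),
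$$\limsup_n\langle W\rangle\le5\eta|I|^2+O(\epsilon).$$
Letting $\rho\to0$ and then $\epsilon\to0$ gives $\langle W\rangle\to0$.

Choose $\beta^*=\max I-\int_Ia$. Then $\int_{\beta<\beta^*}a$ and $\int_{\beta>\beta^*}(1-a)$ are equal, and their product is at most $W$. Hence $\int_I|a-\mathbb 1\{\beta>\beta^*\}|\le2\sqrt W$. Averaging completes the proof. $\blacksquare$

Symmetry is a simple way to exclude decoys.

**Definition 5.** A problem with $|S(x)|=k$ for all $x$ is *$\rho$-symmetric* if a group $\Gamma$ acts on signals, features and observations so that:

- the prior is invariant and $S(\gamma x)=\gamma S(x)$;
- $\gamma$ maps the law of $\mathbf Y_\lambda$ under $x$ to its law under $\gamma x$;
- for every $x$, each orbit of the stabilizer of $x$ on $V\setminus S(x)$ has at least $k/\rho$ elements.

It is *transitive* if $\Gamma$ is also transitive on the pairs $(x,v)$ with $v\in S(x)$.

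**Theorem 3.** *A $B$-regular, $\rho$-symmetric problem has no $\rho$-decoys. If it is transitive, then for $\epsilon\in(0,1)$ and $\lambda\le(1-\epsilon)\lambda'$,*
$$\mathrm{MMSE}(\lambda)\ge1-\eta\qquad\text{or}\qquad\mathrm{MMSE}(\lambda')\le4\eta. \tag{5}$$
*For a sequence of such transitive problems with $B=o(\log(1/\rho))$, the AoN holds at any point $\lambda_n$ where the MMSE crosses $1/2$. For fixed $\delta\in(0,1/2)$, the range of $\lambda$ with $\mathrm{MMSE}(\lambda)\in[\delta,1-\delta]$ has relative width $O(\sqrt{B/\log(1/\rho)})$.*

*Proof.* The posterior is equivariant, so $a^\lambda_{\gamma v}(\gamma x)=a^\lambda_v(x)$. Thus $a^\lambda_v(x)$ is constant on each orbit of the stabilizer of $x$. Its sum over $V$ equals $k$, so it is at most $\rho$ outside $S(x)$.

Under transitivity, $a^\lambda_v(x)=q(\lambda)$ for all $v\in S(x)$. Then (5) follows from (2).

If $B=o(\log(1/\rho))$, then $\eta\to0$ for each fixed $\epsilon$. Given $\beta\ne1$, choose $\beta'$ strictly between $\beta$ and $1$, and apply (5) to the two points $\beta\lambda_n$ and $\beta'\lambda_n$. The alternative concerning $\beta'\lambda_n$ contradicts the choice of $\lambda_n$, so the other one holds. This is the AoN.

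For the width, choose $\epsilon$ so that $\eta=\delta/8$. $\blacksquare$

## IV. Maximum-likelihood estimation

Exact recovery is the case of a single true feature. Let $f(\mathbf X)$ be uniform on a finite set $V$, and take $S(x)=\{f(x)\}$. The MLE of $f(\mathbf X)$, with the likelihood averaged over the rest of the signal, maximizes $\pi_v$. Its error probability is the minimum error probability $\mathrm{MEP}=1-\mathbb E\max_v\pi_v$. From $\|\pi\|^2\le\max_v\pi_v\le\|\pi\|$ we get
$$q\le1-\mathrm{MEP}\le\sqrt q. \tag{6}$$
Theorem 3 therefore gives a strict transition of the MEP from $1$ to $0$, with the same order of width.

Theorem 2 applies even without symmetry. Let $\mathbf X$ be uniform on a finite set, let $f(x)=x$, and let $Q_x$ be the density of $\mathbf Y_\lambda$. For $x'\ne x$,
$$a^\lambda_{x'}(x)\le\int\frac{Q_xQ_{x'}}{Q_x+Q_{x'}}\le\int\sqrt{Q_xQ_{x'}} .$$
Suppose $B$ is bounded and these Bhattacharyya coefficients vanish uniformly for $\lambda\in\lambda_nI$. Then (4) holds, so almost every signal has its own sharp threshold for posterior concentration, in the sense of Definition 3. This is a counterpart of [13] for arbitrary codes and regular channels.

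The quantitative form of Theorem 3 cannot be improved in order.

**Proposition 1.** *For $4\le b\le\log p$ there is a transitive exact-recovery problem with $B=b+2$ and $\rho=1/(p-1)$, and a point $\lambda_0$, such that*
$$\mathrm{MEP}(\lambda_0)=\tfrac12,\qquad\mathrm{MEP}\Big(\big(1+\tfrac1{16}\sqrt{b/\log p}\,\big)\lambda_0\Big)\ge\tfrac14 .$$
*In particular, the AoN can fail when $B$ is of order $\log(1/\rho)$.*

The proof is in Appendix B.

### A. Application to sparse problems

In a *sparse model*, each signal $x$ has a support $S(x)\subset[p]$ of size $k$. The permutations of $[p]$ act as in the first two items of Definition 5, and a permutation that fixes $S(x)$ pointwise fixes $x$.

The model is *homogeneous* if these symmetries, possibly together with others satisfying the same two items, are transitive on the pairs $(x,i)$ with $i\in S(x)$. This is automatic when the support determines the signal.

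**Theorem 4.** *Consider a sequence of $B$-regular sparse models.*

1. *If $B$ is bounded and $k=o(p)$, the coordinates of the support satisfy the featurewise AoN, at every scale $\lambda_n$ and on every $I$.*
2. *If the models are homogeneous and $B=o(\log(p/k))$, the MMSE of the support satisfies the AoN where it crosses $1/2$. The relative width is $O(\sqrt{B/\log(p/k)})$.*
3. *If the models are homogeneous, $k<p/2$ and $B=o(\log p)$, the error probability of the MLE of the support jumps from $1$ to $0$ where it crosses $1/2$. The relative width is $O(\sqrt{B/\log p})$.*

*Proof.* With $V=[p]$, the complement of $S(x)$ is a single orbit of the stabilizer. Hence $\rho=k/(p-k)$, and Theorems 2 and 3 give the first two claims.

For the third, let $V$ be the set of $k$-subsets, with the support as the only true feature. A wrong support has $j$ elements outside $S(x)$, where $1\le j\le k<p-k$. Its orbit has at least $\binom{p-k}{j}\ge p-k$ elements, so $\rho=1/(p-k)$. By (5) and (6), either $\mathrm{MEP}(\lambda)\ge1-\sqrt\eta$ or $\mathrm{MEP}(\lambda')\le4\eta$. We conclude as in Theorem 3. $\blacksquare$

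All three parts apply to the following models:

- sparse tensor-PCA of any order, with a Bernoulli or signed Bernoulli prior;
- the model $\sqrt\lambda\,\mathbf x\otimes\mathbf w+\mathbf Z$, where $\mathbf x$ has the Bernoulli prior and $\mathbf w$ is an unknown uniform unit vector of any dimension;
- Gaussian regression on any symmetric function of $k$ unknown covariates, with bounded Lipschitz constant and second moment;
- group testing with i.i.d. exchangeable pools and outcomes flipped with a fixed probability in $(0,1/2)$;
- planted dense sub-hypergraphs with edge probabilities at most $1/2$ and of bounded ratio.

Part 1 also covers sparse tensor-PCA with an arbitrary exchangeable prior on the $k$-sparse unit vectors.

Theorem 3 is not limited to supports. It applies to a bipartite planted matching of size $r$ with Gaussian weights. It also applies to the block model with $r$ equal communities and edge probabilities as in Lemma 1, where the features are the pairs of vertices in a common community. In both cases one can take $\rho=1/(r-1)$, so the AoN holds as $r\to\infty$.

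For Bernoulli tensor-PCA of order $d$, [1] proves a weak transition of the MEP when $k=o(\log^{1/(4d-1)}p)$. The strict lower half conjectured there already follows from [2] and (6), since $q$ is then at most the mean tensor overlap of two posterior samples. Part 3 shows that the MEP has a strict transition for all $k<p/2$. We do not claim that its critical point equals that of the MMSE.

When the support is the only unknown, sharpness also determines the critical point of the MMSE.

**Theorem 5.** *Let $S$ be a uniform $k$-subset of $[p]$, observed through i.i.d. samples from a $B$-regular family. Assume that permutations act on one sample and map its law under $S$ to its law under $\gamma S$. If $B^2=o(\log(p/k))$ and $I(S;Y_1)>0$, the MMSE of the support satisfies the AoN at*
$$\lambda_n=\frac{k\log(p/k)}{I(S;Y_1)} .$$
*Moreover, with $\beta\lambda_n$ samples and $\beta<1$, no function $f(S)$ can be guessed with probability above $\max_c\mathbb P[f(S)=c]+o(1)$, uniformly in $f$.*

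*Proof.* Put $L=\log(p/k)$, $I_1=I(S;Y_1)$ and $\rho=k/(p-k)$. For every fixed $\epsilon$ the hypothesis gives $B/\log(1/\eta)\to0$.

Jensen's inequality gives $H_{1/B}\ge D+D^2/(2B)$, so (1) implies $D\le2B$. Hence $I_1\le2B$ and $\lambda_n\to\infty$.

We use two lemmas, proved in Appendix B.

**Lemma 4.** *For every real function $f$,*
$$\operatorname{Var}\mathbb E[f(S)\mid\mathbf Y_\lambda]\le(q(\lambda)+\rho)\operatorname{Var}f(S).$$

**Lemma 5.** *Let $Y_*$ be a further sample. For every $K\ge3$,*
$$I(Y_*;\mathbf Y_\lambda)\le\Big(8K(q(\lambda)+\rho)+\frac{16B}{\log K}\Big)I_1 .$$

*Below the threshold.* Let $S'$ be a posterior sample, so that $\mathbb E|S\cap S'|=kq(\lambda)$. For an independent uniform $S''$, expansion over the subsets of $S$ gives
$$\mathbb Ee^{L|S\cap S''|}\le(1+e^Lk/p)^k=2^k.$$
The variational formula for $D$ therefore yields
$$\lambda I_1\ge I(S;\mathbf Y_\lambda)\ge I(S;S')\ge kLq(\lambda)-k\log2 .$$
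For $\beta<\beta'<1$ we obtain $q(\beta'\lambda_n)\le\beta'+o(1)$. By (5), $q(\beta\lambda_n)\to0$.

Let $\hat f$ be any estimator based on $\beta\lambda_n$ samples. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_c\operatorname{Cov}(\mathbb 1_{f=c},\mathbb 1_{\hat f=c})\le\sqrt{q+\rho}\,\sum_c\sqrt{\mathbb P[f=c]\,\mathbb P[\hat f=c]}\le\sqrt{q+\rho}.$$
This proves the last assertion.

*Above the threshold.* Let $\beta>\beta'>1$, and suppose that $q(\beta\lambda_n)$ stays away from $1$ along a subsequence. Along it, (5) gives $q(\lambda)\le\eta$ for all $\lambda\le\beta'\lambda_n$. Lemma 5 with $K=\eta^{-1/2}$ then gives, uniformly in these $\lambda$,
$$I(S;Y_*\mid\mathbf Y_\lambda)=I_1-I(Y_*;\mathbf Y_\lambda)=(1-o(1))I_1 .$$
By the chain rule, $I(S;\mathbf Y_{\beta'\lambda_n})\ge(\beta'-o(1))kL$. This exceeds the entropy $\log\binom pk\le k(L+1)$, a contradiction. $\blacksquare$

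### B. Application to tractable estimators

The test in Theorem 1 is not constructed efficiently. In Gaussian additive noise it can be replaced by repeated calls to the original estimator.

**Theorem 6.** *Consider a transitive $\rho$-symmetric Gaussian additive model, with $\Gamma$ finite. Suppose an algorithm $\mathcal A$ returns at most $k$ features and, at snr $(1-\epsilon)\lambda$, finds on average at least $\delta k$ true ones. For every integer $1\le m\le\rho^{-\epsilon/8}$, there is an algorithm that makes $2m$ calls to $\mathcal A$ and, at snr $\lambda$, returns $\hat S$ with*
$$\frac1k\,\mathbb E|\hat S\,\triangle\,S(\mathbf X)|\le\frac{2}{\delta\,m^{\epsilon/2}}+\rho^{\epsilon/4}.$$
*Besides these calls, it only adds Gaussian noise, applies uniform elements of $\Gamma$ and compares the outputs.*

The proof is in Appendix B. It applies to Bernoulli sparse tensor-PCA for all $k=o(p)$. There, any polynomial-time algorithm that finds a constant fraction of the support yields a polynomial-time algorithm for almost exact recovery, once the snr is multiplied by any fixed factor above $1$.

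## V. Conclusion

Under noise with a bounded regularity constant, true features have sharp thresholds exactly when decoys are rare. Sparsity and permutation symmetry remove the decoys, and transitivity makes all thresholds equal. This one mechanism accounts for the AoN of the vectorial MMSE and of the MLE, including in models whose critical point has not been computed.

Two questions remain open here. Noiseless channels are not regular, and Proposition 1 shows that some hypothesis must take the place of regularity for them. We also do not know whether Theorem 6 extends to all regular models.

## Appendix A: Postponed proofs of Section III

*Proof of Lemma 2.* Let $r_A$ be the likelihood ratio of $(Y_j)_{j\in A}$ between the mixtures $\nu$ and $\mu$, with $r_\emptyset=1$. Let $\mathbb E_\nu$ average over $x\sim\nu$, the observations, and the random set $A$ of density $u$. For $|t|\le1/(4B)$ define
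$$M=\mathbb E_\nu r_A^t,\qquad F(\nu,t,u)=\frac1t\log M=D_{1+t}(Q_\nu^u\|Q_\mu^u).$$

*Smoothness.* For every $\nu$, the ratio $r_A$ is at most the sum of the ratios obtained from the point masses on $\mathcal X_1$. This sum has a finite moment of order $1+1/B$ under $\mu$. To see this, bound the mixture $\mu$ from below by one of its components and apply (1) in each coordinate.

Now write
$$M=1+tK,\qquad K=\mathbb E_\mu\int_0^1r_A^{1+st}\log r_A\,ds .$$
The function $K$ is polynomial in $u$. By dominated convergence, $K$, $\partial_tK$ and $\partial_uK$ are jointly continuous in $(\nu,t,u)$. Since $M>0$, the same holds for $F=t^{-1}\log(1+tK)$ and its two partial derivatives, including at $t=0$.

*Reduction to a differential inequality.* Let $t(u)=\tau-(u-u_0)/(4B)$, so that $t(u_1)=-\tau$. The function $\Phi(u)=\min_\nu F(\nu,t(u),u)$ is Lipschitz on $[u_0,u_1]$. We must show that $\Phi(u_0)\le\Phi(u_1)$.

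Fix an interior point $u$ where $\Phi$ is differentiable and $t=t(u)\ne0$. Let $\nu$ be a minimizer at $u$. The function $F(\nu,t(\cdot),\cdot)-\Phi$ has a minimum at $u$, so
$$\Phi'(u)=\partial_uF-\frac{\partial_tF}{4B}. \tag{7}$$
It suffices to show that this is non-negative.

*The minimizer equalizes the signals.* For $x$ in the support of $\nu$, the measure $\nu+s(\delta_x-\nu)$ is a probability for small $s$ of either sign. The derivative of $M$ in this direction is $(1+t)(\mathbb E_xr_A^t-M)$. Differentiation is justified because the relative change of $r_A$ is at most $|s|/\nu(x)$.

Since $\nu$ is an extremum of $M$, we get $\mathbb E_xr_A^t=M$ on its support. With $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$, it follows that
$$t^2M\,\partial_tF=\operatorname{Ent}_\nu(r_A^t)=\sum_x\nu(x)\operatorname{Ent}_x(r_A^t). \tag{8}$$

*Tensorization.* Given $x$, the pairs $(\mathbb 1_{j\in A},Y_j)$ are independent. The subadditivity and the variational formula of entropy [26, Ch. 4] give
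$$\operatorname{Ent}_xf\le\sum_j\mathbb E_x\big[f\log(f/f_j)-f+f_j\big]$$
for any positive functions $f_j$ that do not depend on the $j$-th pair. Take $f=r_A^t$ and $f_j=r_{A\setminus j}^t$. The $j$-th term vanishes when $j\notin A$.

Let $P_j$ and $R_j$ be the conditional laws of $Y_j$ given the observations in $A\setminus j$, under the mixtures $\nu$ and $\mu$ respectively. Both are finite mixtures of the laws $Q_{j,x}$. Moreover $r_{A\cup j}/r_{A\setminus j}=dP_j/dR_j$ at $Y_j$.

For any pair of laws, $t^2\partial_tH_t=\mathbb E_P[t\ell e^{t\ell}-e^{t\ell}+1]$. Averaging the entropy bound over $x\sim\nu$, and using (8) and then Lemma 6 of Appendix C, we obtain
$$M\,\partial_tF\le u\sum_j\mathbb E_\nu\big[f_j\,\partial_tH_t(P_j\|R_j)\big]\le4B\sum_j\mathbb E_\nu\big[f_jH_t(P_j\|R_j)\big].$$
On the other hand, differentiating the law of $A$ gives
$$M\,\partial_uF=\frac1t\sum_j\mathbb E_\nu\big[r_{A\cup j}^t-r_{A\setminus j}^t\big]=\sum_j\mathbb E_\nu\big[f_jH_t(P_j\|R_j)\big].$$
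Hence (7) is non-negative. $\blacksquare$

*Proof of Lemma 3.* We identify laws with their densities. Let $\nu$ and $\mu$ be probabilities on $\mathcal X_1$ and $\mathcal X$, and put $a(\mu)=\sum_x\mu(x)a(x)$. Hölder's inequality and $\tilde\phi\le1$ give
$$(c\eta)^{1+\tau}\le\Big(\int\tilde\phi\,Q_\nu^{u_0}\Big)^{1+\tau}\le(c\,a(\mu))^\tau\int(Q^{u_0}_\nu)^{1+\tau}(Q^{u_0}_\mu)^{-\tau}.$$
Thus $\exp(\tau D_{1+\tau}(Q_\nu^{u_0}\|Q_\mu^{u_0}))\ge\eta^2a(\mu)^{-\tau}/3$ for every $\nu$. Put $\omega=\mu/a(\mu)$. By Lemma 2,
$$J(\nu,\omega):=\int(Q^{u_1}_\nu)^{1-\tau}(Q^{u_1}_\omega)^\tau\le3\eta^{-2}.$$

The measure $\omega$ ranges over the simplex with vertices $\delta_x/a(x)$, and $J$ is continuous. Take a maximizing pair, with value $J>0$, and write $P=Q_\nu^{u_1}$ and $R=Q_\omega^{u_1}$.

Move $\nu$, or $\omega$, towards a vertex of its simplex. The integrand is concave along the segment. Its difference quotients therefore increase, from an integrable function, as the step decreases to zero. Maximality and monotone convergence give
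$$\mathbb E_x(R/P)^\tau\le J\quad(x\in\mathcal X_1),\qquad\quad\mathbb E_x(P/R)^{1-\tau}\le a(x)J\quad(x\in\mathcal X).$$

Set $g=(P/R)^{1-\tau}/J$. Then $\mathbb E_xg\le a(x)$. For $x\in\mathcal X_1$, Jensen's inequality gives $\mathbb E_xg^{-\tau}\le J^\tau J^{1-\tau}\le3\eta^{-2}$. $\blacksquare$

## Appendix B: Postponed proofs of Section IV

*Proof of Proposition 1.* Let $\mathbf X$ be uniform on $[p]$, and fix an integer $R\ge16\log p$. For each $v\in[p]$ observe $R$ Bernoulli variables, with mean $\lambda/R$ if $v=\mathbf X$ and $e^{-b}\lambda/R$ otherwise. The values of $B$ and $\rho$ follow from Lemma 1 and permutation symmetry. The MLE selects the largest count, with ties broken uniformly.

Take $\lambda=16\log p/b\ge16$. By Chebyshev's inequality, the true count exceeds $\lambda/2$ with probability at least $3/4$. By the Chernoff bound, a given false count reaches $\lambda/2$ with probability at most
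$$(2e^{1-b})^{\lambda/2}\le e^{-b\lambda/4}=p^{-4}.$$
So $\mathrm{MEP}(\lambda)<1/2$. By continuity, $\mathrm{MEP}(\lambda_0)=1/2$ for some $\lambda_0\le16\log p/b$.

Now multiply $\lambda_0$ by $1+\epsilon$, with $\epsilon=\frac1{16}\sqrt{b/\log p}$. The false counts increase stochastically, which cannot help the MLE. The new law of the true count has divergence at most $2\epsilon^2\lambda_0$ from the old one, by the $\chi^2$ bound for each Bernoulli variable. By Pinsker's inequality, the success probability grows by at most $\epsilon\sqrt{\lambda_0}\le1/4$.

For the last assertion take $b=\log p$ and use (6). $\blacksquare$

*Proof of Lemma 4.* We may assume $p>2k$ and $\mathbb Ef(S)=0$. The left side equals $\mathbb Ef(S)f(S')$ for a posterior sample $S'$. By invariance, conditionally on $|S\cap S'|=j$, the pair $(S,S')$ is uniform among the pairs with this intersection size.

We use two classical spectra [27].

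- The random walk between disjoint $k'$-subsets of a $p'$-set, with $p'>2k'$, has all non-trivial eigenvalues at most $k'/(p'-k')$ in absolute value.
- For $j\le k\le p/2$, the inclusion matrix of $j$-subsets in $k$-subsets of $[p]$ has squared singular values $\binom{k-i}{j-i}\binom{p-j-i}{k-j}$, for $0\le i\le j$. The index $i=0$ corresponds to constants.

Let $T=S\cap S'$, and let $\bar f(T)$ be the mean of $f$ over the $k$-sets containing $T$. For $j<k$, the first fact with $k'=k-j$ and $p'=p-j$ gives
$$\mathbb E[f(S)f(S')\mid T]\le\bar f(T)^2+\rho\operatorname{Var}(f(S)\mid T).$$
For $j=k$ this bound is trivial.

In the second fact, each value with $i\ge1$ is at most $j/k$ times the value at $i=0$. Hence $\mathbb E[\bar f(T)^2\mid|T|=j]\le(j/k)\,\mathbb Ef^2$. Since $\mathbb E|T|=kq$, averaging over $j$ proves the lemma. $\blacksquare$

*Proof of Lemma 5.* Let $\bar Q$ be the marginal law of one sample, and let $\Psi(z)=z\log z-z+1$. For a fixed $y$ put $f=(dQ_S/d\bar Q)(y)$. This is a function of $S$ with mean one. A hat denotes conditional expectation given $\mathbf Y_\lambda$. Then $I_1$ and $I(Y_*;\mathbf Y_\lambda)$ are the averages over $y\sim\bar Q$ of $\mathbb E\Psi(f)$ and $\mathbb E\Psi(\hat f)$ respectively.

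We have $\Psi(z)\le(z-1)^2$ for all $z\ge0$, and $\Psi(1+s)\le s\log(1+s)$ for $s\ge0$. Considering separately $z_1+z_2\le1$ and $z_1+z_2>1$, we get
$$\Psi(z_1+z_2)\le4(z_1-1)^2+2z_2\log(1+2z_2)\qquad(z_1,z_2\ge0).$$

Split $f=f_1+f_2$ with $f_1=\min(f,K)$. Since $\Psi''\ge1/K$ on $(0,K]$, we have $(f_1-1)^2\le2K\Psi(f)$. By Lemma 4,
$$\mathbb E(\hat f_1-1)^2=\operatorname{Var}\hat f_1+(\mathbb Ef_2)^2\le2K(q+\rho)\,\mathbb E\Psi(f)+\mathbb E[f\log f;f>K].$$
By convexity, and because $1+2f\le f^2$ for $f\ge3$,
$$\mathbb E[2\hat f_2\log(1+2\hat f_2)]\le4\,\mathbb E[f\log f;f>K].$$
Averaging over $y$ gives
$$I(Y_*;\mathbf Y_\lambda)\le8K(q+\rho)I_1+8\,\mathbb E[\ell;\ell>\log K],$$
where $\ell=\log(dQ_S/d\bar Q)(Y_*)$.

Finally, apply (1) to each pair $(Q_S,\bar Q)$ and use $e^z-1-z\ge z_+^2/2$. This gives $\mathbb E\ell_+^2\le2BI_1$. Hence $\mathbb E[\ell;\ell>\log K]\le2BI_1/\log K$. $\blacksquare$

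*Proof of Theorem 6.* Replace $\mathcal A(\mathbf Y)$ by $\gamma^{-1}\mathcal A(\gamma\mathbf Y)$, with a fresh uniform $\gamma\in\Gamma$ at each call. Let $a_v(x)$ be the probability that $v$ is returned at snr $(1-\epsilon)\lambda$. As in Theorem 3, $a_v(x)\ge\delta$ on $S(x)$ and $a_v(x)\le\rho$ outside it. Also $\sum_va_v(x)\le k$.

Run the algorithm on $\sqrt{1-\epsilon}\,\mathbf Y_\lambda+\sqrt\epsilon\,\mathbf Z_i$ for $i=1,\dots,2m$, with independent standard Gaussian vectors $\mathbf Z_i$. Return the features that appear both among the first $m$ outputs and among the last $m$.

Fix $x$ and $v$, and let $h$ be the probability, given $\mathbf Y_\lambda$, that one call returns $v$. Then $h=T\phi(\mathbf Z)$, where $0\le\phi\le1$ has Gaussian mean $a=a_v(x)$, and $T$ is the Ornstein–Uhlenbeck operator with correlation $\sqrt{1-\epsilon}$.

The inequalities of Nelson [22] and Borell [23] state that
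$$\|T\phi\|_2\le\|\phi\|_{2-\epsilon},\qquad\|T\phi\|_{-t}\ge\|\phi\|_t\quad\text{for }\frac{1-t}{1+t}=1-\epsilon .$$
Here $\epsilon/2\le t<1$. Consequently $\mathbb Eh^2\le a^{1+\epsilon/2}$ and $\mathbb Eh^{-t}\le1/a$.

A false feature is returned with probability at most $m^2\mathbb Eh^2\le\rho^{\epsilon/4}a$. A true feature is missed with probability at most
$$2\mathbb Ee^{-mh}\le2\mathbb E(mh)^{-t}\le2m^{-\epsilon/2}/\delta.$$
Summing over $v$ gives the bound. $\blacksquare$

## Appendix C: Useful lemmas

**Lemma 6.** *If $P,Q$ satisfy (1), then $\partial_tH_t\le4BH_t$ for $|t|\le1/(4B)$.*

*Proof.* On $(-1,1/B)$ the derivative
$$\partial_tH_t=\int_0^1s\,\mathbb E_P[\ell^2e^{st\ell}]\,ds$$
is non-negative and convex in $t$. It is therefore at most its average over the interval of length $1/B$ centred at $t$. Since $H\ge0$ on this interval,
$$\partial_tH_t\le BH_{1/B}\le2BH_0\qquad(|t|\le1/(4B)).$$
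Integrating this bound gives $H_t\ge H_0/2$ in the same range. The two estimates prove the lemma. $\blacksquare$

To verify (1), put
$$\zeta_B(\ell)=B(e^{\ell/B}-1)-\ell,\qquad\psi(\ell)=\ell+e^{-\ell}-1 .$$
Under $P$, their means are $H_{1/B}-D$ and $D$. Apart from finiteness, (1) thus reads $\mathbb E_P\zeta_B\le\mathbb E_P\psi$.

We have $e^z-1-z\le z^2$ for $z\le1$, and $\psi(\ell)\ge\ell^2/(2+\ell_+)$ for all $\ell$. Hence, for $B\ge2$,
$$\zeta_B(\ell)\le\ell^2/B\le\psi(\ell)\qquad\text{whenever }\ell\le B-2. \tag{9}$$

**Lemma 7.** *Let $\ell$ and $U\ge0$ be functions of a standard Gaussian vector $\xi$, and let $R\ge1$. Assume that $\ell$ is locally Lipschitz, that $U$ is $R$-Lipschitz, and that $\mathbb EU\le R$. Assume also that $\ell\le U^2/2$ and $\|\nabla\ell\|\le2RU$ almost everywhere on $\{\ell>0\}$. Then, for $B=32R^2$,*
$$\mathbb Ee^{\ell/B}<\infty\qquad\text{and}\qquad\mathbb E\zeta_B(\ell)\le\mathbb E\psi(\ell).$$

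*Proof.* Let $E=\{\ell>B/4\}$. On this event $U\ge4R$. Put
$$w=(e^{\ell/B-1/4}-1)_+,\qquad f=\frac{w}{\max(U,4R)}.$$
Then $fU=w$, and almost everywhere
$$\|\nabla f\|\le\mathbb 1_E\Big(\frac{2R(w+1)}{B}+\frac{w}{16R}\Big).$$
Since $e^{\ell/B}\le\exp((U(0)+R\|\xi\|)^2/(64R^2))$, the functions $e^{\ell/B}$, $f$ and $\nabla f$ are square integrable.

The Gaussian covariance formula [28] states that, for an independent copy $\xi'$ of $\xi$,
$$\operatorname{Cov}(f,U)=\int_0^1\mathbb E\big[\nabla f(\xi)\cdot\nabla U(s\xi+\sqrt{1-s^2}\,\xi')\big]\,ds .$$
It gives
$$\mathbb Ew\le R\,\mathbb Ef+R\,\mathbb E\|\nabla f\|\le\tfrac38\mathbb Ew+\tfrac1{16}\mathbb P[E],$$
so that $\mathbb Ew\le\mathbb P[E]/10$. Therefore
$$\mathbb E[\zeta_B;E]\le B\big(\tfrac{11}{10}e^{1/4}-\tfrac54\big)\mathbb P[E]\le\big(\tfrac B4-1\big)\mathbb P[E]\le\mathbb E[\psi;E].$$
On the complement of $E$, use (9). $\blacksquare$

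*Proof of Lemma 1.* We first check (1).

*Bounded ratios.* The bound $e^b$ passes to mixtures, and (9) applies with $B=b+2$. This includes the Bernoulli model, whose ratios are at most $\max(e^b,2)=e^b$.

*Regression.* Let $P,Q$ be mixtures with weights $\nu,\mu$, and fix a component $x$ of $P$. Put $R^2=1+\kappa^2$. Each residual $e_{x'}=f_x(\mathbf G)-f_{x'}(\mathbf G)+Z$ is $R$-Lipschitz in $(\mathbf G,Z)$ and has second moment at most $R^2$. Define $U_\mu\ge0$ by
$$\tfrac12U_\mu^2=-\log\sum_{x'}\mu(x')\exp(-e_{x'}^2/2).$$
Jensen's inequality gives $\mathbb EU_\mu^2\le R^2$.

Let $\tilde\mu$ be the probability proportional to the summands. Then
$$\tfrac12U_\mu^2=\tfrac12\sum_{x'}\tilde\mu(x')e_{x'}^2+D(\tilde\mu\|\mu).$$
It follows that
$$\|\nabla(U_\mu^2/2)\|\le R\sum_{x'}\tilde\mu(x')|e_{x'}|\le RU_\mu,$$
so $U_\mu$ is $R$-Lipschitz. The same bounds hold for $U_\nu$.

Since $\ell=(U_\mu^2-U_\nu^2)/2$, we have $U_\nu\le U_\mu$ on $\{\ell>0\}$. Lemma 7 therefore applies with $U=U_\mu$. Averaging over $x\sim\nu$ gives (1).

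*Gaussian additive noise.* The observation $\mathbf Y_{\lambda'}$ is equivalent to $N$ independent observations with snr $\lambda'/N$. For $N\ge4\lambda'$, their possible means form a set of diameter at most $1$.

For two mixtures, $\nabla\ell$ is a difference of two points in the convex hull of this set. Hence $\ell$ is $1$-Lipschitz. Under any component $x$ we have $\mathbb E_x\ell\le D(Q_x\|Q)\le1/2$, and the Gaussian Poincaré inequality gives $\mathbb E_x\ell_+\le3/2$. Apply Lemma 7 with $U=1+\ell_+$ and $R=3$, and average over the components.

It remains to check the generation property in Definition 2.

- For i.i.d. samples, declare failure if fewer than $\lambda$ samples survive the thinning. A binomial variable reaches the integer part of its mean with probability at least $1/2$ [29].
- In the Gaussian model, declare failure if fewer than $(1-\epsilon)N$ observations survive. This probability tends to $1/2$ as $N\to\infty$, so it is at most $2/3$ for large $N$. Otherwise the survivors have total snr at least $\lambda$, and adding noise produces $\mathbf Y_\lambda$.
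- In the Bernoulli model, thin further to density $\lambda/\lambda'$ and replace the missing entries by $0$. $\blacksquare$
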